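# Identification via Symmetric Gaussian Multiple Access Channels with Noisy Feedback: The High-SNR Capacity per Sender, Uniformly in the Number of Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless feedback makes every identification (ID) rate achievable on the $K$-sender Gaussian multiple access channel. We study what remains when the senders hear the output through additional Gaussian noise. For the symmetric channel, with unit forward noise, power $P$ per sender and independent feedback noises of variance $\tau^2$, we give an explicit upper bound on the ID capacity per sender. For $\tau$ bounded above, its gap to capacity vanishes as $P\to\infty$, uniformly in $K$ and $\tau$, and is bounded whenever $P$ is bounded away from zero. In particular, at fixed $P$ all senders simultaneously achieve $\ln(K/\tau)+O(1)$ nats. If $K,P\to\infty$ with $\ln P=o(K)$, the capacity per sender is $\frac12\ln\frac{K^2P}{4\tau^2}+o(1)$. For fixed $K$, fixed power ratios and a fixed nonsingular correlation structure of the feedback noises, we also determine the whole capacity region up to a gap that vanishes at high SNR. All results hold for both deterministic and randomized encoders.

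## I. Introduction

In Shannon's transmission problem [1], the receiver reconstructs the message. In the identification problem of Ahlswede and Dueck [2], it only tests whether a message of its choice was sent. The number of messages can then be doubly exponential in the block length.

Feedback helps identification because it turns channel noise into common randomness [3]. With non-discrete additive noise and noiseless feedback, the ID capacity is infinite [4]. Zhao, Labidi, Boche, Jorswieck and Deppe [5] extended this to the $K$-sender Gaussian multiple access channel (K-GMAC) and its state-dependent version (K-SD-GMAC). Their codes need all terminals to observe exactly the same real number, so they do not survive feedback noise.

As [5] points out, noisy feedback is much less understood. Ahlswede and Zhang [6] gave inner and outer bounds for one sender on a discrete channel; see also [7]. The recent work [8] gives such bounds under a sensing constraint and lists Gaussian and multi-user channels as open directions. For transmission over the symmetric K-GMAC, the sum capacity with noiseless feedback is known [9], [10] and equals $(\frac12+o(1))\ln K$ at fixed power. Transmission with noisy feedback is studied in [11].

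We determine the ID capacity per sender of the symmetric K-GMAC with independent feedback noises of bounded variance. The error vanishes at high SNR, uniformly in $K$ and in that variance. At fixed power the error is bounded, and *each* sender identifies at rate $\ln K+O(1)$ when the feedback variance is fixed. To first order, this is twice the total transmission rate of all senders with perfect feedback.

The gain comes from collective estimation of the channel noise. One sender announces a grid point near a past output. Every sender then amplifies the offset of its own observation from that point and rounds it to a lattice. The forward noise adds coherently over the air, while the feedback noises do not. The sum is a lattice point on which all terminals can agree, and it describes the forward noise $\sqrt K$ times more accurately than any single sender observed it.

The code combines several known ideas: lattice computation [12], uncoded aggregation [13], modulo signalling with noisy feedback [14], Cover–Leung cooperation [15], joint source–channel decoding [16] and permutation modulation [17]. The converse builds on resolvability [18] and its partial form [19], [20]. Its cooperative term is the Gaussian counterpart of the outer bound in [6].

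*Outline:* Section II recalls the noiseless result and some entropy estimates. Section III gives the model and the main results, Section IV proves them, and Section V concludes.

## II. Preliminaries

Rates are in nats. The starting point is the following result.

**Theorem 1** ([5]). *With positive powers and strictly causal noiseless feedback, every finite tuple of ID rates is achievable on the K-GMAC and the K-SD-GMAC.*

Let $\phi_v$ be the density of $\mathcal N(0,vI_n)$, and put $\psi(v)=\frac12\ln(2\pi e v)$. We use four standard facts.

- **(F1)** For a random vector $A$, $H(\lfloor A\rfloor)\ge h(A)$. The same holds conditionally.
- **(F2)** If $M$ is integer valued and $|M-A|\le1$, then $H(M)\le\psi\big((\sqrt{\mathbb EA^2}+2)^2\big)$. Moreover, $H(M)$ is bounded when $\mathbb E|M|$ is bounded, and tends to zero with $\mathbb E|M|$.
- **(F3)** If $Z\sim\mathcal N(0,1)$, the density of $Z\bmod\eta$ is at most $(1+\eta)/\eta$.
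- **(F4)** $I(A;A')\ge h(A)-\psi(\mathbb E(A-A')^2)$. Consequently, $I(Z;Z+A)\ge\frac12\ln(1+1/v)$ if $Z\sim\mathcal N(0,1)$, $\mathbb E[ZA]=0$ and $\mathbb EA^2\le v$.

Fact (F3) follows from unimodality, and the others from maximum-entropy bounds.

## III. System Model and Main Results

At time $t$, the receiver and sender $k$ observe, respectively,
$$Y_t=\sum_{k=1}^KX_{k,t}+Z_t,\qquad V_{k,t}=Y_t+W_{k,t}.$$
Here $Z_t\sim\mathcal N(0,1)$ and $(W_{1,t},\dots,W_{K,t})\sim\mathcal N(0,\tau^2\Lambda)$ are independent of each other and i.i.d. in time. We assume that $\tau>0$ and that $\Lambda$ is positive definite. Sender $k$ has power $P_k>0$. Put
$$S=\Big(\sum_k\sqrt{P_k}\Big)^2,\qquad \tau_*^2=\frac{\tau^2}{\mathbf 1^T\Lambda^{-1}\mathbf 1}.$$
The channel is *symmetric* if $P_k=P$ and $\Lambda=I$. In that case $S=K^2P$ and $\tau_*^2=\tau^2/K$.

**Definition 2.** An $(n,\boldsymbol N,\lambda)$ code has encoders
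$$X_{k,t}=f^t_{k,i_k}(\omega_k,V_k^{t-1}),\qquad i_k\in\{1,\dots,N_k\},$$
with independent private seeds $\omega_k$, such that $\sum_{t\le n}X_{k,t}^2\le nP_k$ always. It has decoding sets $\mathcal D_{\boldsymbol i}\subset\mathbb R^n$ satisfying
$$\Pr\nolimits_{\boldsymbol i}[Y^n\notin\mathcal D_{\boldsymbol i}]\le\lambda,\qquad \Pr\nolimits_{\boldsymbol i}[Y^n\in\mathcal D_{\boldsymbol i'}]\le\lambda\quad(\boldsymbol i'\ne\boldsymbol i).$$
The code is *deterministic* if it uses no seeds.

**Definition 3.** A tuple $\boldsymbol R\ge0$ is achievable if, for every $\lambda>0$ and all large $n$, there is a code with $N_k\ge\exp(e^{nR_k})$ for all $k$. The capacity region $\mathcal C$ is the closure of the set of achievable tuples. The capacity per sender is $C_{\rm sym}=\sup\{R:(R,\dots,R)\in\mathcal C\}$.

For the symmetric channel, define
$$\begin{aligned}
U_1(\rho)&=\frac1{2K}\ln(1+K^2P\rho)+\frac12\ln\Big(1+\frac{1+K^2P\rho(1-\rho)}{\tau^2}\Big),\\
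U_2(\rho)&=\frac12\ln(1+K^2P\rho)+\frac12\ln\Big(1+\frac K{\tau^2}\Big),\\
U&=\max_{0\le\rho\le1}\min\{U_1(\rho),U_2(\rho)\}.
\end{aligned}$$
Throughout, $\tau_0<\infty$ is an arbitrary fixed constant.

**Theorem 4.** *On the symmetric channel, every $\boldsymbol R\in\mathcal C$ satisfies $\frac1K\sum_kR_k\le U$. The gap*
$$\Gamma(p)=\sup\{U-C_{\rm sym}:\ K\ge1,\ P\ge p,\ 0<\tau\le\tau_0\}$$
*is finite for every $p>0$, and $\Gamma(p)\to0$ as $p\to\infty$.*

**Theorem 5.** *Fix $K$, $\Lambda$ and $p_1,\dots,p_K>0$. Let $P_k=Pp_k$ and*
$$R^*=\tfrac12\ln(1+S)+\tfrac12\ln(1+\tau_*^{-2}).$$
*Then $[0,R^*-o(1)]^K\subset\mathcal C\subset[0,R^*]^K$ as $P\to\infty$, uniformly in $0<\tau\le\tau_0$.*

**Corollary 6.** *On the symmetric channel, the following hold uniformly in $0<\tau\le\tau_0$.*

1. *For each fixed $P$ there is a constant $c=c(P,\tau_0)$ such that, for all $K$,*
$$C_{\rm sym}\ge\ln(K/\tau)-c\qquad\text{and}\qquad\mathcal C\subset[0,\ln(K/\tau)+c]^K.$$
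2. *If $K,P\to\infty$ and $\ln P=o(K)$, then $C_{\rm sym}=\frac12\ln\frac{K^2P}{4\tau^2}+o(1)$.*
3. *If $P^{1/K}/K\to\infty$, then $C_{\rm sym}=\frac12\ln\big(K^2P(1+K/\tau^2)\big)+o(1)$.*

**Remark 7.** In the K-SD-GMAC of [5], an unobserved Gaussian state vector with covariance $\boldsymbol\Sigma$ adds to noise of variance $\sigma^2$. After subtracting the mean, our results apply with $P_k$ and $\tau^2$ measured in units of $\sigma^2+\mathbf 1^T\boldsymbol\Sigma\mathbf 1$.

## IV. Proof

We first remove the distinction between the two kinds of encoders.

**Lemma 8.** *Deterministic and randomized codes have the same capacity region.*

*Proof.* Each seed can be generated from one uniform variable on $[0,1)$. Precede the code by a silent channel use, which the decoder ignores, and let sender $k$ use the seed $MV_{k,0}\bmod1$. The vector $(V_{k,0})_k$ has a density, which is approximated in $L^1$ by its averages over cubes of side $1/M$. As $M\to\infty$, the seeds therefore converge in total variation to independent uniform variables. ∎

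### A. Common Randomness Generation

Fix $\eta>0$, a positive integer multiple $\Delta$ of $\eta$, real numbers $\alpha_k,\beta_k$, and a set $\mathcal A\ni1$ of senders. Let $(Z,W_1,\dots,W_K)$ be one noise sample. Call the receiver terminal $0$, and put $W_0=0$ and $E_j=Z+W_j$.

The following variables are independent of the noise sample and of each other:

- a centered Gaussian $\xi$, possibly zero;
- standard Gaussians $T$ and $\tilde Z$;
- variables $\zeta_k$ uniform on $[0,1)$;
- variables $L_k$ uniform on $[-\Delta/2,\Delta/2)$ for $k\in\mathcal A$, with $L_k=0$ otherwise.

Define
$$\begin{gathered}
Q=\Big\lfloor\frac{E_1+\xi}\eta\Big\rfloor,\qquad G=Z-\eta Q,\qquad B=\Big\lfloor\frac{\eta Q}\Delta+\frac12\Big\rfloor,\\
x_k=\alpha_k(G+W_k)+\beta_kT,\qquad J_k=\lfloor x_k+\zeta_k\rfloor,\qquad J=\sum_kJ_k,\\
X_k=\Delta J_k+L_k,\qquad Y=\sum_kX_k+\tilde Z.
\end{gathered}$$
Given $(Z,W,\xi,T)$, the errors $J_k-x_k$ are independent and centered, with variances at most $\min\{\frac14,|x_k|\}$. Finally, put
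$$c_j=\ln\Delta-h(E_j\bmod\Delta)\ge\ln\Delta-h(E_j),$$
$$g_0=H(Q|Z),\qquad g_1=0,\qquad g_j=H(Q-\lfloor E_j/\eta\rfloor)\quad(j\ge2).$$

**Proposition 9.** *Let $r_k\ge0$, with $r_k=0$ for $k\notin\mathcal A$. Suppose that $\mathbb EX_k^2<P_k$ for all $k$, that $g_0<c_0$, and that*
$$\sum_{k\ne j}r_k+g_j<c_j\quad(1\le j\le K),\qquad \sum_kr_k+g_0<c_0+I(G,T;Y).\tag{1}$$
*Then*
$$C_{\rm sym}\ge R:=\sum_kr_k+H(Q,J|T)-H(B).\tag{2}$$
*On the symmetric channel, the power condition may be weakened to $\frac1K\sum_k\mathbb EX_k^2<P$.*

*Proof.* Assume $R>0$ and fix a small $\epsilon>0$. We use $\ell+1$ blocks of length $n$. A subscript $b$ denotes the length-$n$ sequence belonging to block $b$.

*Messages and codebook.* In each block $b\ge3$, sender $k$ draws a fresh uniform index with $\lceil e^{nr_k}\rceil$ values. Its message $m_{k,b}$ is this index, which is empty for $b\le2$. For $b\ge2$, sender 1 appends a sequence $\tilde Q_{b-1}\in\mathbb Z^n$ defined below. Write $m_b=(m_{k,b})_k$.

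Independently for each block, the public codebook contains:

- an i.i.d. sequence $T_b$;
- an i.i.d. codeword $L_{k,b}(m_k)$ for each sender $k$ and each possible message $m_k$;
- a uniformly random permutation $\pi_b(m)$ of the $n$ coordinates for each message tuple $m$.

*Encoding.* With $J_{k,b}=0$ for $b\le0$, sender $k$ transmits
$$X_{k,b}=\Delta\,\pi_b(m_{b-1})J_{k,b-3}+L_{k,b}(m_{k,b}).$$
A terminal $j$ that knows $m_b$ subtracts the codewords from its observation and obtains
$$O_{j,b}=\Delta\,\pi_b(m_{b-1})J_{b-3}+E_{j,b}.$$
Sender 1 draws $\xi_b$ privately and sets
$$\tilde Q_b=\Big\lfloor\frac{O_{1,b}+\xi_b}\eta\Big\rfloor=\frac\Delta\eta\,\pi_b(m_{b-1})J_{b-3}+Q_b.\tag{3}$$
Once terminal $j$ also knows $m_{b+1}$, it has $O_{j,b}-\eta\tilde Q_b=G_b+W_{j,b}$. Sender $k$ then forms $J_{k,b}$, using private variables $\zeta_{k,b}$.

We analyze the ideal run, in which every decision is replaced by the correct one. The real run agrees with it until the first failure. In the ideal run, the variables $(Q_b,G_b,B_b,T_b,(J_{k,b})_k)$ are i.i.d. over positions and blocks, with the law defined above. Also, no message depends on the codewords $L$, and $m_b$ does not depend on the permutations of block $b+1$.

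*Decoding at the senders.* After block $b$, sender $j$ knows $m_1,\dots,m_{b-1}$ and seeks $m_b$. The sequence
$$\tilde Q_{b-1}-\lfloor O_{j,b-1}/\eta\rfloor=Q_{b-1}-\lfloor E_{j,b-1}/\eta\rfloor\tag{4}$$
is i.i.d. So sender $j\ge2$ can list $e^{n(g_j+\epsilon)}$ sequences that include $\tilde Q_{b-1}$ with probability tending to one. Sender 1 already knows $\tilde Q_{b-1}$.

For each tuple $m$ consistent with its list and its own message, sender $j$ tests whether
$$\Big(V_{j,b}-\sum_kL_{k,b}(m_k)\Big)\bmod\Delta$$
is entropy-typical for $E_j\bmod\Delta$. The true tuple passes with probability tending to one. A false tuple involves at least one unused codeword, so the tested sequence is uniform and passes with probability at most $e^{-n(c_j-\epsilon)}$. By (1), the error probability vanishes.

*Decoding at the receiver.* After block $b+1$, the receiver knows $m_1,\dots,m_{b-1}$ and seeks $m_b$. It knows $O_{0,b-1}\bmod\eta=Z_{b-1}\bmod\eta$. The conditional law of $Q-\lfloor Z/\eta\rfloor$ given $Z$ depends only on $Z\bmod\eta$. Hence (4) gives it a list of $e^{n(g_0+\epsilon)}$ candidates for $\tilde Q_{b-1}$.

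It applies the modulo test to $Y_b$. For $b\le2$ this suffices, because $g_0<c_0$. For $b\ge3$ it also knows $G_{b-2}$, and it additionally tests whether
$$(G_{b-2},T_{b-2})\quad\text{and}\quad\pi_{b+1}(m)^{-1}Y_{b+1}$$
are jointly typical. This test uses finite quantizations that retain mutual information at least $I(G,T;Y)-\epsilon$.

For the true tuple, these sequences are i.i.d. copies of $(G,T,Y)$, and the test succeeds with probability tending to one. For a false tuple, the permutation is uniform and independent of both the observations and the modulo test. By the method of types, a false tuple passes both tests with probability at most $e^{-n(c_0+I(G,T;Y)-3\epsilon)}$. By (1), the error probability again vanishes.

*Power.* A sender falls silent if it is about to exceed its energy budget, and we count this as a failure. By the law of large numbers, its probability vanishes. Under the weaker power condition, we run the protocol $K$ times and shift the senders' roles cyclically.

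*Amount of randomness.* At the end, all terminals know $\Theta=(m_1,\dots,m_\ell)$. By (3),
$$\lfloor\eta\tilde Q_b/\Delta+\tfrac12\rfloor=\pi_b(m_{b-1})J_{b-3}+B_b.$$
Thus, for a given codebook, $\Theta$ and $(B_b)_{b<\ell}$ determine
$$\Psi=\big(\text{fresh indices of blocks }3,\dots,\ell;\ (Q_b,J_b)_{b\le\ell-4}\big).$$
Let $\mathcal G$ be the event that all of the following hold:

- no failure occurs;
- $(B_b)_{b<\ell}$ lies in a fixed typical set of size at most $e^{n\ell(H(B)+\epsilon)}$;
- the realized value of $\Psi$ has conditional probability, given the codebook, at most $e^{-n(\ell-4)(R+H(B)-\epsilon)}$.

Then $\Pr[\mathcal G]\to1$, and we fix codebooks for which this remains true. For large $\ell$, with $n'$ the total length, summing over the typical $B$-sequences gives
$$\Pr[\Theta=\theta,\mathcal G]\le e^{-n'(R-3\epsilon)}\quad\text{for every }\theta.$$

*Identification.* As in [3], give each identity $i$ of sender $k$ an independent random map $F_{k,i}$ from the values of $\Theta$ to $\{1,\dots,M\}$. For $i\ne i'$, Hoeffding's inequality shows that
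$$\sum_\theta\Pr[\Theta=\theta,\mathcal G]\,\mathbf 1\{F_{k,i}(\theta)=F_{k,i'}(\theta)\}$$
exceeds $2/M$ with probability at most $\exp(-2M^{-2}e^{n'(R-3\epsilon)})$. So we can choose $\lceil\exp(e^{n'(R-4\epsilon)})\rceil$ maps per sender for which all these sums are at most $2/M$.

The senders transmit the values $F_{k,i_k}(\Theta)$ in turn, reliably and in $o(n')$ channel uses. The receiver accepts a queried identity if its map gives the received value. This tests each sender separately, and a tuple is accepted if all its entries are. Both error probabilities are at most $2/M+o(1)$. Since $M$ and $\epsilon$ are arbitrary, (2) follows. ∎

### B. Entropy Estimates

**Lemma 10.** *Let $x\in\mathbb R^K$ be Gaussian, and let $J=\sum_k\lfloor x_k+\zeta_k\rfloor$ with independent uniform $\zeta_k$. The following hold uniformly in the means.*

1. *If $x$ has covariance $s^2\Sigma$ with $\Sigma$ fixed and positive definite, then $H(J)\ge\psi(s^2\mathbf 1^T\Sigma\mathbf 1)-o(1)$ as $s\to\infty$.*
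2. *If the $x_k$ are i.i.d. $\mathcal N(\mu,t^2)$ with $t>0$ fixed, then $H(J)\ge\psi(Kt^2)-o(1)$ as $K\to\infty$.*

*Proof.* 1) Write $(x_2,\dots,x_K)=u\sum_kx_k+x'$, where $u$ is a fixed vector and $x'$ is independent of $\sum_kx_k$. By (F1),
$$H(J_1,\dots,J_K)\ge h(x)=h\Big(\sum_kx_k\Big)+h(x').$$
Let $\zeta'$ be independent and uniform on $[0,1)^{K-1}$. The vector $(J_2,\dots,J_K)+\zeta'-uJ$ differs from $x'$ by a bounded vector, while $x'$ has a nonsingular covariance proportional to $s^2$. The Gaussian maximum-entropy bound gives $H(J_2,\dots,J_K|J)\le h(x')+o(1)$. Subtracting proves the claim.

2) We may take $\mu\in[0,1]$. Each $J_k$ has mean $\mu$, variance $v\in[t^2,t^2+\frac14]$ and full support on $\mathbb Z$. Let $\varphi$ be the standard normal density. The local limit theorem [21, Ch. VII] gives, uniformly in $j$,
$$q_j:=\sqrt{Kv}\,\Pr[J=j]=\varphi\Big(\frac{j-K\mu}{\sqrt{Kv}}\Big)+o(1).$$
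Its Fourier proof is also uniform in $\mu$. Indeed, the third moments are bounded, and the characteristic function is jointly continuous in $\mu$ and the frequency, with modulus below one on $[-\pi,\pi]\setminus\{0\}$.

Now $H(J)-\ln\sqrt{Kv}=(Kv)^{-1/2}\sum_j(-q_j\ln q_j)$. For large $K$ all $q_j\le1$, so every term is nonnegative. The terms with $|j-K\mu|\le a\sqrt{Kv}$ contribute $-\int_{-a}^a\varphi\ln\varphi+o(1)$. Let $a\to\infty$. ∎

We now specialize the construction. Choose $\xi$ so that $W_1+\xi$ has variance $d\tau^2$. Note that
$$G\in-(W_1+\xi)+[0,\eta).\tag{5}$$
By (F1) and (F2),
$$g_0\ge\psi(d\tau^2/\eta^2),\qquad g_j\le\psi\Big(\big(\eta^{-1}\sqrt{\operatorname{Var}(W_1+\xi-W_j)}+2\big)^2\Big)\quad(j\ne1).\tag{6}$$
Since $G=(Z\bmod\eta)-\eta(Q-\lfloor Z/\eta\rfloor)$, (F3) gives
$$h(G)=h(Z\bmod\eta)+g_0\ge\psi(d\tau^2)-\ln(1+\eta).\tag{7}$$
Also $|B|\le2|Z-G|/\Delta$. For bounded $d$, $\tau$ and $\eta$, (F2) therefore shows that $H(B)$ is bounded when $\Delta$ is bounded below, and that $H(B)\to0$ as $\Delta\to\infty$.

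Let $a=\Lambda^{-1}\mathbf 1/(\mathbf 1^T\Lambda^{-1}\mathbf 1)$. Then $\sum_ka_k=1$, and $\bar W=\sum_ka_kW_k$ has variance $\tau_*^2$. Take $\alpha_k=sa_k/\tau_*$ and put $\beta=\sum_k\beta_k$. Then
$$J=s(G+\bar W)/\tau_*+\beta T+e_J,$$
where $e_J$ is conditionally centered and $\mathbb Ee_J^2\le K/4$. In particular,
$$\eta Q+\tau_*(J-\beta T)/s=Z+\bar W+\tau_*e_J/s.$$
We have $H(Q,J|T)=I(Q,J,T;Z)+g_0+H(J|Z,Q,T)$, so (F4) yields
$$H(Q,J|T)\ge\tfrac12\ln(1+\tau_*^{-2})-\tfrac12\ln\Big(1+\frac K{4s^2}\Big)+g_0+H(J|Z,Q,T).\tag{8}$$
Applying (F4) to $sG/\tau_*+\beta T$ and $Y/\Delta$ yields
$$I(G,T;Y)\ge h(sG/\tau_*+\beta T)-\psi(s^2+K/3+\Delta^{-2}).\tag{9}$$

On the symmetric channel we will use $s=t\sqrt K$ and $\beta_k=0$, so that $\alpha_k=t/\tau$. Given $(Z,W_1,\xi,\zeta_1,T)$, the variables $x_2,\dots,x_K$ are i.i.d. $\mathcal N(tG/\tau,t^2)$. For fixed $t$ and $K\to\infty$, (8) and Lemma 10(2) give
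$$H(Q,J|T)\ge g_0+\psi(K^2t^2/\tau^2)-\tfrac12\ln\Big(1+\frac1{4t^2}\Big)-o(1).\tag{10}$$

### C. Converse Proofs

In this subsection the channel is fixed, and $X_k,V_k,Y,Z,W_k$ denote vectors in $\mathbb R^n$.

The next lemma is a form of partial resolvability. Its truncation depends on the identity, which requires care [20, Remark 2]. We handle this by comparing a truncated mixture with an untruncated one.

**Lemma 11.** *Consider hypotheses $i$ and sets $\mathcal D_i$ with both error probabilities at most $\lambda$. Suppose that under hypothesis $i$, a pair $(A,Y)$ with $\dim A\le2n$ has law $\mu_i(da)\kappa(a,y)\,dy$. Here $\mu_i$ is a probability measure, and $\kappa>0$ does not depend on $i$. Suppose also that $\ln\kappa(\cdot,y)$ is $n^2$-Lipschitz on $\{\|a\|\le n\}$ whenever $\|y\|\le n$. Let $p_i$ be the density of $Y$, and put*
$$\mathcal S_i=\{(a,y):\|a\|\le n,\ \|y\|\le n,\ \kappa(a,y)\le e^\gamma p_i(y)\}.$$
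*For large $n$, at most $\exp(n^2\lceil e^\gamma/\lambda^2\rceil)$ hypotheses satisfy $\Pr_i[\mathcal S_i]>9\lambda$.*

*Proof.* Draw $a_1,\dots,a_M$ independently from $\mu_i$, with $M=\lceil e^\gamma/\lambda^2\rceil$. Set
$$\hat p_i(y)=\frac1M\sum_l\kappa(a_l,y)\mathbf 1\{\|a_l\|\le n\},\qquad \tilde p_i(y)=\frac1M\sum_l\kappa(a_l,y)\mathbf 1_{\mathcal S_i}(a_l,y).$$
Then $\mathbb E\hat p_i\le p_i$ and $\operatorname{Var}\tilde p_i(y)\le e^\gamma p_i(y)^2/M\le\lambda^2p_i(y)^2$. So some sample satisfies
$$\int_{\mathcal D_i^c}\hat p_i+\int|\tilde p_i-\mathbb E\tilde p_i|\le2\lambda.$$
Fix such a sample for each $i$.

Partition the ball $\{\|a\|\le n\}$ into $e^{O(n\ln n)}$ cells of diameter at most $n^{-2}$. For each $l$, record the cell of $a_l$, or the fact that $a_l$ lies outside the ball. There are at most $e^{n^2M}$ records. If $i\ne i'$ have the same record, then $\tilde p_{i'}\le e\,\hat p_i$ everywhere, and hence
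$$\Pr\nolimits_{i'}[\mathcal S_{i'}]-3\lambda\le\int_{\mathcal D_i^c}\tilde p_{i'}\le2e\lambda.$$
Since $3+2e<9$, the hypotheses being counted have distinct records. ∎

Take an achievable tuple $\boldsymbol R$, a number $\epsilon>0$, and codes with $\lambda=1/(20(K+1))$. We apply the lemma to the identities of one sender $j$, keeping the other identities fixed, with $\gamma=n(R_j-\epsilon)$. In our applications, $\|A\|,\|Y\|\le n$ with probability tending to one uniformly. Therefore
$$\Pr\nolimits_{\boldsymbol i}\Big[\frac1n\ln\frac{\kappa(A,Y)}{p_{\boldsymbol i}(Y)}>R_j-\epsilon\Big]\ge1-10\lambda\tag{11}$$
for all but a vanishing fraction of the tuples $\boldsymbol i$. If $R_j=0$, (11) follows directly from $\Pr_{\boldsymbol i}[\kappa\le e^\gamma p_{\boldsymbol i}]\le e^\gamma$.

We use at most $K+1$ kernels. For each large $n$, we can thus fix a tuple $\boldsymbol i$ under which all the events in (11) occur together with probability at least $\frac12$. Write $p=p_{\boldsymbol i}$, and let $o_P(1)$ denote terms tending to zero in probability.

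Define the random variable
$$\rho=\Big\|\sum_kX_k\Big\|^2\Big/(nS)\in[0,1].$$
The inner products $\langle X_k,Z\rangle$ and $\langle X_k,W_j\rangle$ are martingale sums with variance $O(n)$. In particular, $\|Y\|^2/n=1+S\rho+o_P(1)$.

For any density $q$, we have $\mathbb E[q(Y)/p(Y)]\le1$. Take $q$ to be the uniform mixture of the densities $\phi_{1+S\rho'}$ over the grid $\rho'\in\{0,\frac1n,\dots,1\}$. Markov's inequality gives
$$-\tfrac1n\ln p(Y)\le\psi(1+S\rho)+o_P(1).\tag{12}$$

*The cooperative bound.* Let $\hat Z_t=\mathbb E[Z_t\mid(Z_t+W_{k,t})_k]$ and $A=\sum_kX_k+\hat Z$. By induction on time, all inputs are functions of the seeds and the vectors $Z+W_k$. Thus $Y-A=Z-\hat Z$ is independent of $A$ and has density $\phi_v$, where $1/v=1+\tau_*^{-2}$.

Apply (11) with $\kappa(a,y)=\phi_v(y-a)$ to a sender of largest rate. On the corresponding event, (12) gives
$$\max_kR_k-\epsilon\le\tfrac12\ln(1+S\rho)+\tfrac12\ln(1+\tau_*^{-2})+o_P(1).\tag{13}$$
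This proves the outer inclusion in Theorem 5. On the symmetric channel, the right side is $U_2(\rho)+o_P(1)$.

*The bounds for individual senders.* Now let the channel be symmetric. The pairs $\Omega_k=(\omega_k,W_k)$ are independent. Each input $X_k=x_k(\Omega_k,Y)$ depends strictly causally on $Y$. Define
$$p_j(y\|x)=\mathbb E\,\phi_1\Big(y-x-\sum_{k\ne j}x_k(\Omega_k,y)\Big).$$
The conditional density of $Y$ given $\Omega_j$ is $p_j(y\|x_j(\Omega_j,y))$.

Put $b(\rho)=1+\tau^2+S\rho(1-\rho)$. Let $q(v\|x)$ be the uniform mixture of $\phi_{1+\tau^2+S}(v)$ and the densities $\phi_{b(\rho')}(v-K\rho'x)$ over the grid. Take $A=(X_j,V_j)$ and
$$\kappa_j((x,v),y)=\frac{\phi_{\tau^2}(v-y)\,p_j(y\|x)}{q(v\|x)}.$$

We check the hypotheses of Lemma 11. By strict causality, $\Pr(d\omega_j)\,q(v\|f_{j,i_j}(\omega_j,v))\,dv$ is a probability measure. Let $\mu_{i_j}$ be the law it induces on $(x,v)$. The true joint law of $(\omega_j,V_j,Y)$ is
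$$\Pr(d\omega_j)\,\phi_{\tau^2}(v-y)\,p_j(y\|f_{j,i_j}(\omega_j,v))\,dv\,dy,$$
so $(A,Y)$ has law $\mu_{i_j}(da)\kappa_j(a,y)\,dy$. The kernel does not depend on $i_j$. Its three factors are Gaussian mixtures, and by the power constraint their logarithmic gradients in $(x,v)$ are $O(n)$ on the relevant balls.

Hence (11) applies. With $\iota_j=\frac1n\ln[p_j(Y\|X_j)/p(Y)]$, its event reads
$$R_j-\epsilon<\iota_j+\frac1n\ln\frac{\phi_{\tau^2}(W_j)}{q(V_j\|X_j)}.\tag{14}$$

Given all the $\Omega_k$, the density of $Y$ is $\phi_1(y-\sum_kx_k(\Omega_k,y))$. By their independence,
$$\mathbb E\Big[\frac{p(Y)}{\phi_1(Z)}\prod_je^{n\iota_j}\Big]=\int p(y)\prod_j\frac{\mathbb E\,p_j(y\|x_j(\Omega_j,y))}{p(y)}\,dy=1.$$
Markov's inequality and (12) give
$$\sum_j\iota_j\le\tfrac12\ln(1+S\rho)+o_P(1).\tag{15}$$
Expanding the squares and using the power constraint gives
$$\frac1{nK}\sum_j\|V_j-K\rho X_j\|^2\le S\rho(1-2\rho)+S\rho^2+1+\tau^2+o_P(1)=b(\rho)+o_P(1).$$
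Bound $q$ below by its component at the grid point nearest to $\rho$. The average over $j$ of the last term in (14) is then at most $\frac12\ln(b(\rho)/\tau^2)+o_P(1)$. Together with (15), this yields
$$\frac1K\sum_jR_j-\epsilon\le U_1(\rho)+o_P(1).$$
This inequality and (13) hold for the same $\rho$, on an event of probability at least $\frac12$. Therefore $\frac1K\sum_jR_j\le U$, which is the converse part of Theorem 4.

We also need a bound on a single rate. Independence and causality give, in the same way,
$$\mathbb E\big[e^{n\iota_j}\phi_{1+P}(X_j+Z)/\phi_1(Z)\big]=\int\mathbb E\,\phi_{1+P}\Big(y-\sum_{k\ne j}x_k(\Omega_k,y)\Big)dy=1.$$
Thus $\iota_j\le\frac12\ln(1+P)+o_P(1)$. Using the component $\phi_{1+\tau^2+S}$ of $q$ in (14), we obtain
$$R_j\le\tfrac12\ln(1+P)+\tfrac12\ln\Big(1+\frac{1+K^2P}{\tau^2}\Big).\tag{16}$$

### D. Proof of Theorem 5

Only achievability remains. Fix a small $\epsilon>0$ and a large $d>\Lambda_{11}$. Let $\mathcal A$ contain all senders, and choose
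$$\eta=\tau,\qquad s=\ln P,\qquad \Delta=\eta\Big\lfloor\frac{\sqrt P}{s^2\eta}\Big\rfloor,\qquad \beta_k=\frac{\sqrt{(1-\epsilon)P_k}}\Delta.$$
All estimates below are uniform in $\tau\le\tau_0$.

By (5), $\mathbb EX_k^2=(1-\epsilon)P_k+O(\Delta^2s^2)<P_k$ for large $P$. By (6), every $g_j$ is $O(1)$. Also $H(B)=o(1)$. Since $T$ is independent of $G$, (9) gives
$$I(G,T;Y)\ge\tfrac12\ln\frac{(1-\epsilon)S}{\Delta^2s^2}-o(1).$$
Choose equal $r_k$ with
$$\sum_kr_k=\tfrac12\ln((1-\epsilon)S)-\psi(s^2)-g_0-\epsilon.$$
Since $c_0\ge\ln\Delta-\psi(1)$, the receiver's conditions in Proposition 9 hold for large $P$. So do the senders' conditions, because
$$\sum_{k\ne j}r_k\le\frac{K-1}{2K}\ln P+O(1),\qquad c_j\ge\tfrac12\ln P-O(\ln\ln P).$$

Given $(Z,W_1+\xi,T)$, the $x_k$ with $a_k\ne0$ form a Gaussian vector with covariance $s^2\Sigma_d$. The matrix $\Sigma_d$ is positive definite, does not depend on $\tau$ or $P$, and satisfies $\mathbf 1^T\Sigma_d\mathbf 1=1-O(1/d)$. The remaining $J_k$ are conditionally independent of this vector and cannot decrease the entropy of the sum. Lemma 10(1) gives
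$$H(J|Z,Q,T)\ge\psi(s^2)-O(1/d)-o(1).$$
By (2) and (8),
$$C_{\rm sym}\ge\tfrac12\ln((1-\epsilon)S)+\tfrac12\ln(1+\tau_*^{-2})-\epsilon-O(1/d)-o(1).$$
Let $P\to\infty$, and then $\epsilon\to0$ and $d\to\infty$. Since $[0,C_{\rm sym}]^K\subset\mathcal C$, the theorem follows. ∎

### E. Proof of Theorem 4 and Corollary 6

Consider any sequence of parameters $(K,P,\tau)$ with $P\ge p$ and $\tau\le\tau_0$. It suffices to show that $U-C_{\rm sym}$ tends to zero if $P\to\infty$, and stays bounded if $P$ is bounded. Passing to subsequences leaves four cases.

*Case 1: $P\to\infty$ and $K$ is fixed.* Here $U\le U_2(1)=R^*$, so Theorem 5 applies.

*Case 2: $P\to\infty$ and $K\to\infty$.* Fix $\rho\in[\frac12,1)$ and a large $t$. Put $d=\rho/(1-\rho)\ge1$ and $u=t\sqrt{d+1}+2$. Let $\mathcal A$ contain all senders, and choose
$$\alpha_k=t/\tau,\qquad\beta_k=0,\qquad\eta=\tau/t,\qquad\Delta=\eta\lfloor\sqrt P/(u\eta)\rfloor.$$
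By (5), $\mathbb EX_k^2\le\Delta^2((u-1)^2+\frac13)<P$. By (6), $g_0\ge\psi(t^2d)$ and every $g_j\le\psi(u^2)$. As $\Delta\to\infty$, we have $H(B)\to0$ and eventually $g_0<c_0$.

Write $\gtrsim$ for an inequality up to an error that vanishes when first $K,P\to\infty$ and then $t\to\infty$. By (7), (9) and (10),
$$I(G,T;Y)\gtrsim\tfrac12\ln(Kd),\qquad H(Q,J|T)\gtrsim g_0+\psi(K^2t^2/\tau^2).$$
Put $c=\ln\Delta-\psi(1+\tau^2)-\psi(u^2)=\frac12\ln P-O(1)$. Equal rates $r_k$ satisfy (1) whenever their sum is below
$$\min\Big\{\frac{Kc}{K-1},\ \ln\Delta-\psi(1)+I(G,T;Y)-g_0\Big\}.$$
Now $\frac{Kc}{K-1}\gtrsim c+\frac{\ln P}{2K}$, and $t^2/u^2\to1-\rho$ as $t\to\infty$. Substituting in (2) and letting $t\to\infty$ gives
$$C_{\rm sym}\ge\min\{F_1(\rho)-\tfrac12\ln(1+\tau^2),\ F_2(\rho)\}-o(1),\tag{17}$$
where
$$F_1(\rho)=\frac{\ln P}{2K}+\frac12\ln\frac{K^2P\rho(1-\rho)}{\tau^2},\qquad F_2(\rho)=\frac12\ln\frac{K^3P\rho}{\tau^2}.$$

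The term $\frac12\ln(1+\tau^2)$ can be removed by injecting noise. Fix $\theta>1$, let sender 1 add i.i.d. $\mathcal N(0,\theta^2-1)$ noise to its input, and divide all signals by $\theta$. This simulates the symmetric channel with parameters $(K,P/\theta^2-1,\tau/\theta)$. Sender 1 stays within its budget with probability tending to one, and otherwise falls silent.

This substitution changes $F_1$ and $F_2$ by $o(1)$, and it replaces the unwanted term by at most $\frac12\ln(1+\tau_0^2/\theta^2)$. Applying (17) to the simulated channel and letting $\theta\to\infty$ gives
$$C_{\rm sym}\ge\min\{F_1(\rho),F_2(\rho)\}-o(1)\quad\text{for every fixed }\rho\in[\tfrac12,1).\tag{18}$$

Both $U_1$ and $U_2$ increase on $[0,\frac12]$, so $U$ has a maximizer $\rho^*\ge\frac12$. We may assume that $\rho^*$ converges along the sequence.

If its limit is $\rho<1$, then $U_i(\rho^*)\le F_i(\rho)+o(1)$ for $i=1,2$, and (18) finishes the case. If its limit is $1$, then every fixed $\rho\in[\frac12,1)$ satisfies
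$$U_1(\rho^*)\le F_1(\rho)+o(1),\qquad U_2(\rho^*)\le F_2(\rho)-\tfrac12\ln\rho+o(1).$$
Apply (18) and let $\rho\to1$.

In the remaining cases $P$ is bounded, so $U\le\max_\rho U_1(\rho)\le\ln(K/\tau)+O(1)$. We show that $C_{\rm sym}\ge\ln(K/\tau)-O(1)$, using $\mathcal A=\{1\}$, $\xi=0$, $\beta_k=0$ and $r_k=0$.

*Case 3: $P$ is bounded and $K\to\infty$.* Take $\eta=\tau$. By (6), the $g_j$ are bounded by an absolute constant. Choose $\Delta\in[\Delta_0,\Delta_0+\tau_0]$, where the constant $\Delta_0$ is so large that $c_j>g_j$ for all $j\ge0$.

Let $\alpha_k=t/\tau$. By (5), $\mathbb Ex_k^2\le9t^2$, and so $\mathbb EJ_k^2\le9t^2+3t$. For a small constant $t$ and large $K$,
$$\frac1K\sum_k\mathbb EX_k^2\le\Delta^2\Big(9t^2+3t+\frac1{12K}\Big)<p.$$
Since $H(B)=O(1)$, Proposition 9 and (10) give the claim.

*Case 4: $P$ and $K$ are bounded.* If $\tau$ is bounded below, there is nothing to prove, so let $\tau\to0$. Take $\alpha_k=0$ and $\Delta=\sqrt p$, which meets the power condition. A wrapped Gaussian is never uniform, and the variances of the $E_j$ lie in a compact interval. Hence the $c_j$ are bounded below by a positive constant.

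For a large constant $M$ and small $\tau$, choose $\eta\in[M\tau,2M\tau]$ with $\Delta/\eta$ an integer. By (F3),
$$\mathbb E\big|Q-\lfloor E_j/\eta\rfloor\big|\le\frac{1+\eta}\eta\,\mathbb E|W_1-W_j|=O(1/M).$$
By (F2), $g_j<c_j$ for all $j\ge0$ once $M$ is large. Proposition 9 and (F1) give
$$C_{\rm sym}\ge H(Q)-H(B)\ge\ln(1/\tau)-O(1).$$
This completes the proof of Theorem 4. ∎

Part 1 of Corollary 6 follows from Cases 3 and 4 and from (16). In part 2, the first term of $U_1$ vanishes uniformly in $\rho$, its second term is largest at $\rho=\frac12$, and $U_2(\frac12)-U_1(\frac12)\to\infty$. In part 3, every fixed $\rho\in(0,1)$ eventually satisfies $U_1(\rho)>U_2(\rho)$, so $U=U_2(1)-o(1)$. Theorem 4 then gives both formulas. ∎

## V. Discussion and Conclusions

The two terms of the capacity formula describe different limits. The term $U_2$ is what the senders could share with the receiver if they pooled all their observations. The term $U_1$ counts what one sender can contribute and what it can hear.

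The parameter $\rho$ measures how coherent the inputs are. Coherence makes the output louder, but it also makes the output more predictable from a sender's own input. This produces the factor $\rho(1-\rho)$, and hence the constant $\frac14$ in Corollary 6(2). At much higher power, the senders can exchange enough information to reach the pooled limit of Corollary 6(3).

Corollary 6(1) shows how the infinite region of Theorem 1 is approached on the symmetric channel at fixed power. Up to a constant, the region is a cube of side $\ln(K/\tau)$. Multiplying the number of senders by a large factor is therefore worth as much as dividing the feedback noise amplitude by that factor. Without feedback, in contrast, letting $\tau\to\infty$ in the converse bounds the capacity per sender by $\frac1{2K}\ln(1+K^2P)$, which tends to zero.

Our results do not give the exact constant at fixed power, or the shape of the whole region when $K$ and $P$ grow together. The converse also requires small error probabilities, and a strong converse is left open.
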